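\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathbf{H}_s}
\newcommand{\h}{\mathbf{h}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\err}{\widetilde{\mathrm{error}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{Bounding the Generalization Error of In-Context Learning\\
with One Density Ratio: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) in a linear Transformer can be modeled as noisy
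gradient descent (GD), with one step per layer. Yao, Hu, Yang and Liu bound the
generalization error of this model by the norms of its implicit gradients and
the covariances of its noise. Their proof passes through a sequence of results
on mutual information. We prove the same bound, with the same constant, from one
explicit ratio of densities. Its logarithm supplies the terms of the bound, and
Tonelli's theorem and the inequality $x\le e^x-1$ do the rest. No result from
information theory is used. We also settle an ambiguity in the printed
statement: the conditional expectation belongs inside the logarithm, where the
original derivation puts it. Moving it outside makes the bound false, and we
give a correction term that repairs that form.
\end{abstract}

\section{Introduction}

A Transformer can adapt to a task from the examples in its prompt while its
weights stay fixed. Yao, Hu, Yang and Liu \cite{yao} observed that truncating
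the singular values of the weights can improve this ability. Their explanation
rests on their main result \cite[Theorem 2]{yao}, a generalization bound
that sums one term for each layer of the implicit GD trajectory. This paper
gives a short, self-contained proof of that theorem.

\textbf{What makes a shorter proof possible?} The existing arguments begin with
the mutual information between the sample and the output. It involves the
marginal law of the output, a mixture with no usable formula, and most of the
work goes into getting from that mixture back to Gaussians. We never introduce
the mixture. We divide the density of the whole trajectory by a product of
Gaussian densities that does not involve the sample, and read the bound off the
quotient. The complete proof is in Appendix~\ref{pf2}.

\textbf{Which statement is proved?} The display in \cite[Theorem 2]{yao} has a
single symbol $\E^{\Hs}_{\W_{t-1}}$ in front of each summand. Lemma 6 of that
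paper, from which the theorem is deduced, equates this notation with an
expression whose conditional expectation is inside the logarithm.
Theorem~\ref{thm2} below is that statement, with no added hypothesis. If the
symbol is instead read as an expectation outside the logarithm, the inequality
is false (Appendix~\ref{disc}).

\subsection{Related Works}

\textbf{In-context learning and gradient descent.} The correspondence between
linear attention and gradient steps was developed by Irie et al.\ \cite{irie},
Dai et al.\ \cite{dai} and von Oswald et al.\ \cite{oswald}. The multilayer
form used here, and its noise model, are those of \cite{yao}.

\textbf{Information-theoretic generalization bounds.} Russo and Zou
\cite{russo} and Xu and Raginsky \cite{xu} bound the expected generalization
error by mutual information. Pensia, Jog and Loh \cite{pensia} apply this to
iterations with fixed isotropic noise, using the chain rule and the
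maximum-entropy property of the Gaussian. Their method adapts to the present
setting, and it is the shortest earlier route that we know. Negrea et al.\
\cite{negrea} compare the trajectory with a prior process. Wang and Mao
\cite{wang} treat sample-dependent covariances, and the proof in \cite{yao}
follows theirs. Recent work on history-dependent covariances \cite{parto} also
proceeds by decomposing mutual information.

\textbf{Exponential inequalities.} Hellstr\"om and Durisi
\cite[Theorem 1, Remark 1 and Corollary 1]{hd}, building on Catoni
\cite{catoni}, derive the Xu--Raginsky bound by a change of measure in an
exponential moment, and they allow an auxiliary reference law. The first and
last steps of our proof are their method. Our reference variance is the one at
which the optimization in \cite{wang} arrives, up to a norm inequality. Dupuis
et al.\ \cite{dupuis} use explicit trajectory density ratios for Langevin
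dynamics. These devices are therefore not new. Our contribution is to combine
them so that all the intermediate lemmas become unnecessary.

\section{One Gaussian Density Ratio Contains the Bound}\label{idea}

Write $\varphi(\,\cdot\,;u,C)$ for the density of $\mathcal N(u,C)$ on $\R^d$.
Consider one noisy gradient step $Y=-G+C^{1/2}\xi$ with
$\xi\sim\mathcal N(0,I_d)$. For any $a>0$, the formula for the density gives
\begin{equation}\label{ratio}
2\log\frac{\varphi(Y;-G,C)}{\varphi(Y;0,aI_d)}
=\bigl(d\log a-\log\det C\bigr)+\Bigl(\frac{\|Y\|^2}{a}-\|\xi\|^2\Bigr).
\end{equation}
The first bracket has the form of a summand in the desired bound. The second has
nonpositive mean as soon as $da\ge\E\|Y\|^2$.

This raises three questions. (\textbf{Q1}) Does \eqref{ratio} give the full
theorem for $L$ dependent steps? (\textbf{Q2}) Which parts of the earlier proofs
does it replace? (\textbf{Q3}) Must the squared norm be averaged before the
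logarithm is taken? Section~\ref{bound} answers them in order.

\section{Theoretical Analysis Results}

Section~\ref{pre} fixes notation, Section~\ref{traj} recalls the trajectory, and
Section~\ref{bound} states the bound. The two theorems are numbered as in
\cite{yao} and are proved in Appendix~\ref{proofs}.

\subsection{Preliminaries}\label{pre}

The demonstrations $\Hs=(\h_1,\dots,\h_N)$ are i.i.d.\ tokens in $\R^m$ with law
$\mu$, and $\h_{N+1}$ is the query. We identify $m\times m$ matrices with
vectors in $\R^d$, where $d=m^2$.

\textbf{Expected generalization error.} For a measurable loss $\ell(w,\h)$ and
a random output $W_L\in\R^d$, put
\[
\gap(w,\Hs)=\E_{\h\sim\mu}\,\ell(w,\h)-\frac1N\sum_{i=1}^N\ell(w,\h_i),
\qquad \err=\E\gap(W_L,\Hs).
\]
For $R>0$, the loss is \emph{$R$-subGaussian} if
$\E_\h e^{\lambda(\ell(w,\h)-\E_\h\ell(w,\h))}\le e^{\lambda^2R^2/2}$ for all
$w\in\R^d$ and $\lambda\in\R$. Multiplying $N$ such inequalities, each taken at
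$-\lambda/N$, gives
\begin{equation}\label{mgf}
\E\,e^{\lambda\gap(w,\Hs)}\le e^{\lambda^2R^2/(2N)}
\qquad\text{for every fixed }w.
\end{equation}

\textbf{In-context learning with Transformers.} Start from $\h_i^0=\h_i$.
Layer $t\in\{1,\dots,L\}$ of masked linear attention with a residual connection
acts by
\[
\h_i^t=(\I+\Delta\W_t)\h_i^{t-1},\qquad
\Delta\W_t=\sum_{j=1}^N(\W_V^t\h_j^{t-1})(\W_K^t\h_j^{t-1})^{T}\,\W_Q^t .
\]
The weights $\W_V^t,\W_K^t,\W_Q^t$ are fixed, so $\Delta\W_t$ is a function of
$\Hs$.

\subsection{The Implicit Gradient Descent Trajectories}\label{traj}

\begin{theorem}[Trajectories of ICL \cite{yao}]\label{thm1}
Define recursively $\bP_t=\I+\sum_{j<t}\G_j$ and $\G_t=\Delta\W_t\bP_t$. Then
$\h_{N+1}^t=\bigl(\I+\sum_{j\le t}\G_j\bigr)\h_{N+1}^0$.
\end{theorem}

\begin{remark}\label{both}
The bound needs only the factorization $\G_t=\Delta\W_t\bP_t$. Yao et al.\ also
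write $\bP_t$ as $\I+\W_{t-1}$, where $\W_{t-1}$ is the current implicit
parameter. The two expressions can differ once noise is added. Our proof covers
either choice, since $\bP_t$ may be any measurable function of the sample and
the earlier steps.
\end{remark}

\subsection{The Generalization Bound via the Full Trajectory}\label{bound}

Let $G_t\in\R^d$ be the vectorization of $\G_t$.

\begin{assumption}[Gaussian gradient noise \cite{yao}]\label{ass}
For a step size $\eta>0$, the implicit parameters satisfy
\[
W_0=0,\qquad W_t=W_{t-1}+\eta Y_t,\qquad Y_t=-G_t+C_t^{1/2}\xi_t .
\]
The $\xi_t\sim\mathcal N(0,I_d)$ are independent of each other and of $\Hs$.
The covariance $C_t$ is a measurable function of $(\Hs,Y_1,\dots,Y_{t-1})$.
\end{assumption}

This includes the minibatch covariance specified in \cite{yao}. Neither their
proof nor ours uses its formula (see Appendix~\ref{mini}).

\begin{theorem}[Generalization bound of ICL \cite{yao}]\label{thm2}
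Let Assumption~\ref{ass} hold with every $C_t$ positive definite, and let the
loss be $R$-subGaussian. Put
\[
B_t=\|\Delta\W_t\|_F^2\,\|\bP_t\|_F^2+\tr C_t .
\]
Then
\begin{equation}\label{main}
|\err|\le\sqrt{\frac{R^2}{N}\sum_{t=1}^L
\E\left[d\log\frac{\E[B_t\mid W_{t-1}]}{d}-\tr\log C_t\right]} .
\end{equation}
Here $\tr\log C_t=\log\det C_t$. A summand is read as $+\infty$ if
$\E[B_t\mid W_{t-1}]=\infty$ with positive probability. The proof is in
Appendix~\ref{pf2}.
\end{theorem}

\begin{remark}[Answer to \textbf{Q1}]
Nothing is lost in the constant or in the hypotheses. The proof also gives the
centered bound of \cite[Lemma 6]{yao}, which comes from \cite{wang}. In that
bound $B_t$ is replaced by $\|G_t-\tilde g_t\|^2+\tr C_t$, for any function
$\tilde g_t$ of $W_{t-1}$. To obtain it, center the Gaussian in the denominator
of \eqref{ratio} at $-\tilde g_t$, so that $\|Y_t\|^2$ becomes
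$\|Y_t+\tilde g_t\|^2$.
\end{remark}

\begin{remark}[Answer to \textbf{Q2}]
The proof in \cite{yao,wang} uses (i) the Xu--Raginsky bound, (ii) data
processing, (iii) the chain rule for mutual information, (iv) a variational
formula for conditional mutual information, (v) the relative entropy of two
Gaussians, and (vi) a minimization over the prior variance. The route of
\cite{pensia} keeps (i)--(iii) and replaces the rest by the Gaussian entropy
formula and the maximum-entropy theorem.

Our Steps 1 and 3 do only the work needed to prove (i) itself, as in \cite{hd}.
Everything else is replaced by Step 2, which sums \eqref{ratio} and takes a
second moment. The mean of our log-ratio is a relative entropy, but no theorem
about relative entropy is invoked.
\end{remark}

\begin{remark}[Answer to \textbf{Q3}]
Yes. The reference variance may depend on the past of the trajectory, but not
directly on the sample, and this is why $B_t$ is averaged given $W_{t-1}$.
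Replacing $\E[B_t\mid W_{t-1}]$ by $B_t$ in \eqref{main} ignores what the length
of a step reveals about the sample. Appendix~\ref{disc} gives counterexamples
and a term that accounts for this.
\end{remark}

\section{Conclusion and Limitation}

The trajectory bound for ICL follows from one density ratio, one second moment
and the inequality $x\le e^x-1$. Like the original theorem, the result concerns
linear attention under the Gaussian noise model of Assumption~\ref{ass}. It does
not justify that model for trained Transformers, and it does not cover singular
noise covariances.

\appendix
\section{Omitted Proofs}\label{proofs}

\subsection{Proof of Theorem 1}
\begin{proof}
We have $\bP_1=\I$ and $\bP_{t+1}=\bP_t+\G_t=(\I+\Delta\W_t)\bP_t$. Hence
$\h_{N+1}^t=\bP_{t+1}\h_{N+1}^0$ by induction.
\end{proof}

\subsection{Proof of Theorem 2}\label{pf2}
\begin{proof}
Put $a_t=\E[B_t\mid W_{t-1}]/d$, and let $K$ be the sum over $t$ in
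\eqref{main}. We may assume that $a_t<\infty$ almost surely, and we choose a
version $a_t=a_t(W_{t-1})$ with values in $(0,\infty)$. Then $\E[B_t/a_t]=d$.
Applying $\log x\le x-1$ to the eigenvalues of $C_t/a_t$ gives
$d\log a_t-\log\det C_t\ge d-B_t/a_t$, so each summand of $K$ is well defined in
$[0,\infty]$. We may assume that $K<\infty$.

\textbf{Step 1: divide by the density.} For $y=(y_1,\dots,y_L)\in(\R^d)^L$ write
$w_t=\eta(y_1+\dots+y_t)$, and set
\[
p(y\mid\Hs)=\prod_{t=1}^L\varphi(y_t;-G_t,C_t),\qquad
q(y)=\prod_{t=1}^L\varphi\bigl(y_t;0,a_t(w_{t-1})I_d\bigr),
\]
with $G_t$ and $C_t$ evaluated at $(\Hs,y_1,\dots,y_{t-1})$. Then $p>0$ is the
density of $Y=(Y_1,\dots,Y_L)$ given $\Hs$. The function $q$ does not involve
$\Hs$, and integrating out $y_L,\dots,y_1$ in that order shows that $\int q=1$.
Let
\[
X=\gap(W_L,\Hs),\qquad D=\log\frac{p(Y\mid\Hs)}{q(Y)} .
\]
In the following expectation $p$ cancels, so Tonelli's theorem and \eqref{mgf}
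give
\begin{equation}\label{exp}
\E\,e^{\lambda X-D}=\int q(y)\;\E_{\Hs}e^{\lambda\gap(w_L,\Hs)}\,dy
\le e^{\lambda^2R^2/(2N)}\qquad(\lambda\in\R).
\end{equation}

\textbf{Step 2: average the logarithm.} By \eqref{ratio},
\[
2D=\sum_{t=1}^L\bigl(d\log a_t-\log\det C_t\bigr)
+\sum_{t=1}^L\Bigl(\frac{\|Y_t\|^2}{a_t}-\|\xi_t\|^2\Bigr).
\]
Given $\Hs,Y_1,\dots,Y_{t-1}$, the number $a_t$ is fixed and $\|Y_t\|^2$ has
mean $\|\Delta\W_t\bP_t\|_F^2+\tr C_t$. This is at most $B_t$ by
Cauchy--Schwarz. Thus $\E[\|Y_t\|^2/a_t]\le\E[B_t/a_t]=d=\E\|\xi_t\|^2$.
Hence $D$ is integrable and $2\,\E D\le K$.

\textbf{Step 3: take the tangent line.} Apply $x\le e^x-1$ to
$x=\lambda X-D-\lambda^2R^2/(2N)$. By \eqref{exp}, the right side is integrable
with mean at most $0$. The cases $\lambda=\pm1$ show that $X$ is integrable.
Taking expectations then gives
\[
\lambda\,\E X\le\E D+\frac{\lambda^2R^2}{2N}\qquad(\lambda\in\R).
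\]
At $\lambda=N\,\E X/R^2$ this yields $(\E X)^2\le2R^2\,\E D/N\le R^2K/N$, which
is \eqref{main}.
\end{proof}

\section{More Discussions}\label{disc}

The proof above does not depend on this appendix. Here we examine the other
reading of the printed statement, namely
\begin{equation}\label{out}
\err\le\sqrt{\frac{R^2}{N}\sum_{t=1}^L
\E\left[d\log\frac{B_t}{d}-\log\det C_t\right]} .
\end{equation}
By Jensen's inequality, its right side is at most that of \eqref{main}.

\subsection{Can the Expectation Be Moved Outside the Logarithm?}

Under the hypotheses of Theorem~\ref{thm2} it cannot, in any dimension.

\begin{example}
Take $L=\eta=1$ and $\W_V^1=0$, so that $\Delta\W_1=0$. Let $\mu$ be uniform on
two tokens, labeled $s(\h)=0$ and $s(\h)=1$, and put
$\bar s=\frac1N\sum_is(\h_i)$. Set
\[
C_1=(1+\bar s)I_d,\qquad \ell(w,\h)=(1-s(\h))f(w),\qquad
f(w)=\frac{\|w\|^2}{1+\|w\|^2}.
\]
The loss is smooth in $w$ and bounded, hence subGaussian. The bracket in
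\eqref{out} vanishes identically, so every expectation of it, conditional or
not, is zero. However, $F(u)=\E f(\sqrt{1+u}\,\xi_1)$ is strictly increasing,
and therefore
\[
\err=\E\bigl[(\bar s-\tfrac12)f(W_1)\bigr]
=\operatorname{Cov}\bigl(\bar s,F(\bar s)\bigr)>0 .
\]
\end{example}

\subsection{Does the Minibatch Form of the Covariance Help?}\label{mini}

With $\nabla\ell_i=\nabla_w\ell(W_{t-1},\h_i)$, the noise model in \cite{yao} is
introduced through
\begin{equation}\label{mb}
G_t=\frac1N\sum_{i=1}^N\nabla\ell_i,\qquad
C_t=\frac{N-b}{b(N-1)}\Bigl(\frac1N\sum_{i=1}^N
\nabla\ell_i\nabla\ell_i^T-G_tG_t^T\Bigr).
\end{equation}
Suppose that \eqref{mb} is imposed exactly, together with
$\G_t=\Delta\W_t\bP_t$.

If $m\ge2$, then $C_1$ cannot be positive definite. Indeed, the i.i.d.\ terms
\[
N^{-1}\nabla_w\ell(0,\h_i)-\W_V^1\h_i\h_i^T(\W_K^1)^T\W_Q^1
\]
sum to zero. Each is thus a function of the others and independent of them, so
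it is almost surely constant, and the constant is zero. The gradients therefore
lie in a linear image of the symmetric matrices, and
$\operatorname{rank}C_1\le m(m+1)/2<d$. In this case both \eqref{main} and
\eqref{out} hold vacuously. This is why we state Theorem~\ref{thm2} for a
general $C_t$.

If $m=1$, all the conditions can hold together, and \eqref{out} still fails.

\begin{example}
Take $N=2$, $b=L=\eta=1$, $\W_V^1=\W_K^1=1$ and $\W_Q^1=\frac12$. Let
$x=\h^2=e^{MU}$, with $U$ uniform on $[0,1]$ and $M\ge2$, and set
\[
\ell(w,\h)=1+\psi(wx)-\psi(w/x)^2\in[\tfrac14,\tfrac32],\qquad
\psi(z)=\frac{z}{1+z^2}.
\]
Then $\partial_w\ell(0,\h)=x$. So \eqref{mb} holds with
$G_1=\Delta\W_1=(x_1+x_2)/2$ and $C_1=(x_1-x_2)^2/4$, which is almost surely
positive. We let $M\to\infty$.

\emph{The right side of \eqref{out} tends to zero.} The bracket equals
$\log\bigl(1+\coth^2(M(U_1-U_2)/2)\bigr)$, whose mean is finite and decreasing
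in $M$. It remains to show that we can take $R\to0$. For every $w$,
\begin{equation}\label{small}
\E_\h|\ell(w,\h)-1|\le\frac1M\int_0^\infty
\bigl(\psi(z)+\psi(z)^2\bigr)\frac{dz}{z}\le\frac3M .
\end{equation}
So the centered loss $Z$ satisfies $|Z|\le2$ and $\E Z^2\le3/M$. Put
$\Lambda=\frac14\log M$. For $|\lambda|\ge\Lambda$ we have
$\E e^{\lambda Z}\le e^{2\lambda^2/\Lambda}$. For $|\lambda|\le\Lambda$,
Taylor's formula gives $\E e^{\lambda Z}\le1+3\lambda^2e^{2\Lambda}/(2M)$. Hence
$R^2=\max\{16/\log M,\,3/\sqrt M\}$ is admissible.

\emph{The left side does not.} Almost surely
$W_1/\max_ix_i\to(\xi_1-1)/2\ne0$, while $|W_1|/\min_ix_i$ and both $|W_1|x_i$
tend to infinity. By \eqref{small}, the population risk tends to $1$ uniformly
in $w$. Bounded convergence gives
$\err\to\frac12\E\bigl[\psi((\xi_1-1)/2)^2\bigr]>0$.
\end{example}

\subsection{What Is True with the Expectation Outside?}

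One extra term per layer suffices. We use a radial reference density, a device
familiar from channel capacity bounds \cite{lm}.

\begin{proposition}
In the setting of Theorem~\ref{thm2}, suppose that $\log B_t$ and
$\log\det C_t$ are integrable and that $\log\|Y_t\|$ has finite variance $v_t$.
Then
\[
|\err|^2\le\frac{R^2}{N}\sum_{t=1}^L\left(
\E\left[d\log\frac{B_t}{d}-\log\det C_t\right]+\log(2e\,d\,v_t)\right).
\]
\end{proposition}

\begin{proof}
Since $Y_t$ has a density, $v_t>0$. Let $\rho_t$ be the normal density on $\R$
with the mean and variance of $\log\|Y_t\|$, and let
$\omega=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere. By polar
coordinates,
\[
q(y)=\prod_{t=1}^L\frac{\rho_t(\log\|y_t\|)}{\omega\,\|y_t\|^d}
\]
is a probability density. With this $q$ in Appendix~\ref{pf2}, the log-ratio $D$
is integrable and
\[
2\,\E D=\sum_{t=1}^L\Bigl(d\,\E\log\|Y_t\|^2-\E\log\det C_t
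-d\log(2\pi e)+\log\omega^2+\log(2\pi e\,v_t)\Bigr).
\]
Jensen's inequality, conditionally on $\Hs,Y_1,\dots,Y_{t-1}$, gives
$\E\log\|Y_t\|^2\le\E\log B_t$. Stirling's bound
$\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$, valid for $x>0$, gives
$\omega^2\le(d/\pi)(2\pi e/d)^d$. So $2\,\E D$ is at most the sum in the
statement. Steps 1 and 3 apply unchanged and give $|\err|^2\le2R^2\,\E D/N$.
\end{proof}

\end{document}
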